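# Boundary Effects and the Limits of Locality in Swap Schelling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Swap Schelling Games, agents trade places in order to live among more neighbors of their own type. On a torus, every such trade increases segregation. On the ordinary 8-grid, which has a boundary, Bilò, Bilò, Lenzner and Molitor found a cycle of four profitable swaps. They also proved that the dynamics converge if there are two types and swaps are *local*, that is, restricted to neighbors.

We study how far these results extend on large square grids with $n$ vertices, Moore neighborhoods of fixed radius $r$, and a fixed number $k\ge2$ of types. Local swaps can cycle for every pair $(r,k)$ other than $(1,2)$. For $r\ge 4$ they can even lower the social welfare by $\Omega(n)$, and the number of local swaps needed for such a loss is $2^{\Theta(\sqrt n)}$. Without locality, for all $r$ and $k$ and types of linear size, almost every placement of the types can be turned into almost every other one by $O(n^2)$ profitable swaps. A single improving response cycle then visits almost all placements.

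## 1 Introduction

Schelling [10] placed agents of two types on a checkerboard and observed that mild preferences for similar neighbors produce large homogeneous regions. In the strategic version of his model, two agents exchange their locations if both gain from doing so. On regular graphs, and hence on tori, this process has a direction: each swap increases the number of edges between agents of the same type [4].

A checkerboard is not regular, but only $O(\sqrt n)$ of its $n$ vertices have a smaller degree. One might expect them to cause at most some restlessness near the boundary. The results of Bilò, Bilò, Lenzner and Molitor [2] fit this expectation. Their cycle on the 8-grid involves four agents, and with two types no cycle remains once swaps have to be local.

We show that the boundary can do much more. It can keep a few agents moving forever, and their movement can be used to undo segregation deep inside the grid. For radius at least four this remains possible with local swaps, but locality raises the required time from polynomial to exponential.

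### 1.1 Model, Definitions and Notation

Let $[m]=\{1,\dots,m\}$. The grid $G_r(\ell)$ has the $n=\ell^2$ vertices $(i,j)\in[\ell]^2$, where $i$ is the row and $j$ the column. Two distinct vertices are adjacent if both coordinates differ by at most $r$. Thus $G_1(\ell)$ is the 8-grid. We write $\delta_v$ for the degree of $v$ and $N[v]$ for the set consisting of $v$ and its neighbors. Put
$$p=2r+1,\qquad \Delta=p^2-1,\qquad d=\Delta-rp=r(p+2).$$
Vertices of degree $\Delta$ are called *inner*. A vertex of the first row with at least $r$ columns on either side has degree $d$.

In the *Swap Schelling Game with $k$ types* ($k$-SSG), each vertex holds one agent. The *type vector* $\mathbf t$ gives the number $t_a\ge1$ of agents of each type, or color, $a\in[k]$. Agents of one type are interchangeable, so we describe a state by a coloring $\chi$.

The *friends* of an agent are her neighbors of the same color. The utility $\mathsf U_v$ of the agent on $v$ is her number of friends divided by $\delta_v$. A swap is *profitable* if it strictly increases the utilities of both agents, and *local* if they are adjacent. The *local $k$-SSG* allows only local swaps.

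An *improving response cycle* (IRC) is a nonempty sequence of profitable swaps that restores the coloring. Repeating it eventually returns every agent to her vertex. A game has the *finite improvement property* (FIP) if it has no IRC.

Let $\mathsf U(\chi)=\sum_v\mathsf U_v$ be the *social welfare* and $\Phi(\chi)$ the number of monochromatic edges. Both measure segregation. Since only $O(\sqrt n)$ vertices are not inner,
$$\mathsf U(\chi)=\tfrac{2}{\Delta}\,\Phi(\chi)+O(\sqrt n).\tag{1}$$
Hidden constants may depend on $r$ and $k$.

Where only two colors occur, we call them $+1$ and $-1$, or $+$ and $-$, and put $S(v)=\sum_{w\in N[v]}\chi(w)$. Then
$$\mathsf U_v=\frac12+\frac{\chi(v)S(v)-1}{2\delta_v}.\tag{2}$$

### 1.2 Related Work

Chauhan et al. [3] introduced a strategic version of Schelling's model with swaps and jumps. Echzell et al. [4] proved that swap games on regular graphs have the FIP and gave IRCs on other graphs. The game above is that of Agarwal et al. [1], who showed that equilibria need not exist. Kreisel et al. [7] studied the complexity of deciding their existence. Neighborhoods of larger radius are standard in the analysis of Schelling's random process, usually on the torus; see, e.g., [6].

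The closest work is that of Bilò et al. [2], who introduced the local game. They prove that every $k$-SSG on a 4-grid has the FIP, that the $k$-SSG on 8-grids admits an IRC of length four, and that every local 2-SSG on an 8-grid has the FIP. They ask whether the local $k$-SSG always has the FIP. We know of no published cycle of local swaps on grids, and of no construction in which profitable swaps on a grid lose a linear amount of welfare.

We borrow several ideas. The cycle in [2] already exploits the different degrees of boundary and inner vertices. Potentials with geometrically varying edge weights come from work on majority dynamics by Moran [8] and by Ginosar and Holzman [5]; see also [11]. Recursive gadgets are a familiar source of exponentially long processes in weighted graphs; see, e.g., [9]. Our rearrangement argument uses the moves of a sliding puzzle [12].

### 1.3 Our Contribution

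We prove three results, summarized in Table 1.

First, the convergence theorem for local swaps in [2] extends neither to more types nor to a larger radius (Theorem 2.3). The question raised there thus has a negative answer already on the 8-grid with three types.

Second, $T\ge2$ profitable local swaps lower the welfare by at most $O(\sqrt n\log T)$ (Theorem 2.4). For $r\ge4$, we construct an IRC of $2^{O(\sqrt n)}$ local swaps along which the welfare varies by $\Omega(n)$ (Theorem 2.5). Hence shortest improving sequences between two colorings can be exponentially long, although the graph is an unweighted grid of bounded degree.

Third, with unrestricted swaps, a pattern of constant size on the boundary suffices to rearrange the rest of the grid at will in $O(n^2)$ steps. For types of linear size, the four-step cycle of [2] can therefore be replaced by a cycle through almost all colorings (Theorem 3.4).

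| Grid and types | FIP of the local game | Fewest local swaps that lose $\Omega(n)$ welfare | Unrestricted IRC through almost all colorings |
|---|---|---|---|
| $r=1$, $k=2$ | ✓ [2] | at least $2^{\Omega(\sqrt n)}$ | yes |
| $r\le3$, $(r,k)\ne(1,2)$ | × | at least $2^{\Omega(\sqrt n)}$ | yes |
| $r\ge4$, $k\ge2$ | × | $2^{\Theta(\sqrt n)}$ | yes |

*Table 1: Results for large square grids. The local constructions choose their type vector. The last column holds for all type vectors with types of linear size. In the first two rows we do not claim that a linear loss is possible.*

Our constructions choose the order of the swaps and say nothing about typical runs of random dynamics. We have not optimized the constants.

## 2 Dynamics of Local Swaps

The following form of the swap criterion in [2] is used throughout.

**Lemma 2.1.** *Let $\chi(u)=A\in\{\pm1\}$ and $\chi(v)=-A$, and suppose that no third color occurs in $N[u]\cup N[v]$.*

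*(a) If $u$ and $v$ are not adjacent, their swap is profitable if and only if $\mathsf U_u+\mathsf U_v<1$.*

*(b) If they are adjacent and $\delta_u\le\delta_v$, it is profitable if and only if*
$$\frac{AS(u)+1}{\delta_u}<\frac{AS(v)+1}{\delta_v}.$$

*(c) If they are adjacent and inner, it changes $\Phi$ by $A(S(v)-S(u))$, and it is profitable if and only if this number is positive.*

**Proof.** Let $I=1$ if $u$ and $v$ are adjacent, and $I=0$ otherwise. The agent leaving $u$ obtains $1-\mathsf U_v-I/\delta_v$, and the agent leaving $v$ obtains $1-\mathsf U_u-I/\delta_u$. So the swap is profitable exactly if $\mathsf U_u+\mathsf U_v<1-I/\min\{\delta_u,\delta_v\}$. This gives (a), and substituting (2) gives (b). In case (c), the swap leaves $S(u)$ and $S(v)$ unchanged, so each agent gains $A(S(v)-S(u))/2$ friends. ∎

### 2.1 Improving Response Cycles

Our basic gadget is the *oscillator*. It occupies the first $2r+1$ rows of $5r+1$ consecutive columns, which we number $1-r,\dots,4r+1$. Its *active* vertices are
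$$u_x=(1,x)\quad\text{and}\quad v_x=(r+1,x+r),\qquad x\in[p].$$
The other vertices are *fixed*. Note that $u_x$ and $v_x$ are adjacent and have degrees $d$ and $\Delta$.

An *$A$-sweep* starts with all $u_x$ of color $A$ and all $v_x$ of color $-A$. It swaps $u_x$ with $v_x$ for $x=p,p-1,\dots,1$. A $(+1)$-sweep followed by a $(-1)$-sweep restores the coloring.

For $r\ge2$, we color the fixed vertices as follows. Call a row *standard* if it is $p$-periodic and any $p$ consecutive colors sum to $1$. All rows other than $1$ and $r+1$ are standard. Choose $\varphi_1,\dots,\varphi_r\in\{\pm1\}$ with sum $2$ if $r$ is even and sum $1$ if $r$ is odd. For $j\in[r]$, give color $\varphi_j$ to both $(r+1,j)$ and $(1,j+p)$. In each column $j\le0$ or $j\ge3r+2$, give opposite colors to $(1,j)$ and $(r+1,j)$.

The column sums of the fixed vertices in rows $1$ and $r+1$ are then $p$-periodic. Hence, for every $x$, the fixed vertices contribute $\varepsilon$ to $S(u_x)$ and $\varepsilon+r$ to $S(v_x)$, where
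$$\varepsilon=r-1+\sum_j\varphi_j=\begin{cases}r+1&\text{if $r$ is even,}\\ r&\text{if $r$ is odd.}\end{cases}$$

Later we attach further gadgets to row $2r+1$, so the next lemma allows changes in that row.

**Lemma 2.2.** *Let $r\ge2$ and $x\in[p]$. Suppose that row $2r+1$ has been recolored with $\pm1$ so that its contribution to $S(v_x)$ changes by $e$. Just before $u_x$ and $v_x$ swap in an $A$-sweep,*
$$AS(u_x)=-r+A\varepsilon,\qquad AS(v_x)=-r+A(\varepsilon+r+e).\tag{3}$$
*This swap is profitable if $e=0$, and also if $r\ge4$ and $|e|\le2$.*

**Proof.** At this moment, exactly the pairs with index $y>x$ have swapped. The vertices $u_y$ with $|y-x|\le r$ have color sum
$$A\big(\min\{x,r+1\}-\min\{r,p-x\}\big)=A(x-r),$$
and the corresponding vertices $v_y$ have sum $-A(x-r)$. The remaining active vertices in $N[u_x]$ are $v_1,\dots,v_x$, with sum $-Ax$. Those in $N[v_x]$ are $u_x,\dots,u_p$, with sum $A(x-2r)$. In both neighborhoods the active vertices sum to $-Ar$, which proves (3).

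Define $\eta(e)=p\varepsilon-(p+2)(r+e)$. Then $\eta(0)=1$ for even $r$ and $\eta(0)=1-p$ for odd $r$. For every number $c$,
$$\Delta(c+A\varepsilon)-d\big(c+A(\varepsilon+r+e)\big)=r\big(cp+A\eta(e)\big).\tag{4}$$
By Lemma 2.1(b) and (4) with $c=1-r$, the swap is profitable if and only if $A\eta(e)<(r-1)p$. This holds for $e=0$.

Now let $|e|\le2$. For even $r\ge4$ we have $|\eta(e)|\le2p+5<3p$. For odd $r\ge5$ we have $|\eta(e)|\le3p+3<4p$. ∎

**Theorem 2.3.** *Let $r\ge1$, $k\ge2$ and $\ell\ge5r+k$. All local $k$-SSGs on $G_r(\ell)$ have the FIP if and only if $(r,k)=(1,2)$.*

**Proof.** The FIP for $(r,k)=(1,2)$ is proved in [2]. For $r\ge2$, two sweeps form an IRC by Lemma 2.2.

For $r=1$ and $k\ge3$, use a third color $g$ and color the oscillator as follows:
$$\begin{array}{cccccc}
+&u_1&u_2&u_3&g&+\\
-&g&v_1&v_2&v_3&-\\
g&+&-&g&+&-
\end{array}$$
In each of the three swaps of a $(+1)$-sweep, the agent leaving $u_x$ improves from $\frac15$ to $\frac28$, and the agent leaving $v_x$ improves from $\frac38$ to $\frac25$. Every active vertex has equally many fixed neighbors of colors $+$ and $-$. So the same values occur in a $(-1)$-sweep, and we obtain an IRC of length six.

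In both cases, agents of any further types are placed outside the oscillator. ∎

### 2.2 How Fast Local Swaps Can Lower the Welfare

Even where it does not ensure convergence, locality limits the influence of the boundary.

**Theorem 2.4.** *Fix $r\ge1$ and $k\ge2$. If $T\ge2$ profitable local swaps on $G_r(\ell)$ lead from $\chi$ to $\chi'$, then $\mathsf U(\chi)-\mathsf U(\chi')\le O(\sqrt n\log T)$.*

**Proof.** The *depth* of a vertex $(i,j)$ is $\min\{i-1,j-1,\ell-i,\ell-j\}$. The depth of an edge is the smaller depth of its endpoints. Let $\lambda=(1+1/\Delta)^{1/(2r)}$ and $R=\lceil\log_\lambda T\rceil$. Give an edge of depth $h$ the weight $\lambda^{\min\{h,R\}}$, and let $\Phi^*$ be the total weight of the monochromatic edges. At most $4\Delta\ell R$ edges have depth below $R$, so
$$\Phi-4\Delta\ell R\le\lambda^{-R}\Phi^*\le\Phi.$$

Consider a profitable local swap of $u$ and $v$. The depths of the edges at $u$ or $v$ differ by at most $2r$. Their weights therefore lie in an interval $[\omega,(1+1/\Delta)\omega]$. Let $m\le2\Delta$ of these edges be monochromatic before the swap.

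If $u$ and $v$ are inner, both agents gain a friend. Then $\Phi^*$ changes by at least $(m+2)\omega-m(1+1/\Delta)\omega\ge0$. Otherwise both vertices have depth below $2r$. Then all the weights involved are at most $2$, and $\Phi^*$ drops by at most $4\Delta$.

Altogether, $\Phi(\chi)-\Phi(\chi')\le4\Delta\ell R+4\Delta T\lambda^{-R}\le4\Delta(\ell R+1)$. Now apply (1). ∎

A linear loss of welfare thus requires $2^{\Omega(\sqrt n)}$ local swaps. To match this bound, we attach a chain of stages to the oscillator. Each stage can push the next one harder than it is pushed back.

**Theorem 2.5.** *Fix $r\ge4$ and $k\ge2$. For all sufficiently large $\ell$, there is a local $k$-SSG on $G_r(\ell)$ with colorings $\chi^+$ and $\chi^-$ such that*

*(i) $\mathsf U(\chi^+)-\mathsf U(\chi^-)=\Omega(n)$, and*

*(ii) each is reachable from the other by $2^{O(\sqrt n)}$ profitable local swaps.*

*A shortest sequence of profitable local swaps from $\chi^+$ to $\chi^-$ has length $2^{\Theta(\sqrt n)}$.*

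**Proof.** The last claim follows from (i), (ii) and Theorem 2.4.

*Stages.* A stage consists of four pairs of vertices $(a_j,b_j)$, $j\in[4]$. Put $j^*=j+2$ for $j\le2$ and $j^*=j-2$ otherwise.

- A *horizontal* stage with anchor $(y,x)$ has $a_j=(y,x+j)$ and $b_j=(y+2,x+j^*)$.
- A *vertical* stage with anchor $(y,x)$ has $a_j=(y+j,x)$ and $b_j=(y+j^*,x+2)$.

The *front* of a stage is $\{a_3,a_4,b_1,b_2\}$. It contains one vertex of each pair.

A *chain* consists of an oscillator and $L$ stages, alternately horizontal and vertical. Stage 1 is horizontal and has anchor $(2r+1,2r-1)$ in the coordinates of the oscillator. The anchor moves by $(r-4,r+3)$ after a horizontal stage and by $(r+3,r-4)$ after a vertical one. The adjacencies among stages are as follows.

1. Each stage is a clique.
2. The edges between stages $i$ and $i+1$ are exactly all pairs of a front vertex of stage $i$ and an $a$-vertex of stage $i+1$.
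3. There are no edges between non-consecutive stages.

By symmetry it suffices to check this for a horizontal stage, whose anchor we translate to $(0,0)$. It lies in rows $0,2$ and columns $1,\dots,4$, with its front in columns $3,4$. The next stage lies in rows $r-3,\dots,r$, with its $a$-vertices in column $r+3$ and its $b$-vertices in column $r+5$. All later stages lie in rows at least $2r-1>r+2$. This proves 1–3.

*States.* The vertices $a_j$ and $b_j$ will always have opposite colors. The *push* of a stage is the color sum of its front, and its *load* is the color sum of its $a$-vertices. We use five states.

| State | Colors of $a_1,a_2,a_3,a_4$ | Push | Load |
|---|---|---|---|
| $-2$ | $+,+,-,-$ | $-4$ | $0$ |
| $-1$ | $+,+,+,-$ | $-2$ | $2$ |
| $0$ | $+,-,+,-$ | $0$ | $0$ |
| $1$ | $+,-,+,+$ | $2$ | $2$ |
| $2$ | $-,-,+,+$ | $4$ | $0$ |

Consecutive states differ by swapping one pair. We call such a swap a *step*.

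*The background.* Put all stages in state $0$. By the coordinates above, the stage vertices in any one row lie within $r+5\le p$ consecutive columns, and at most $4\le r$ of them have the same color. We can therefore color the other vertices so that all rows except $1$ and $r+1$ are standard.

Let $L=\lfloor\ell/(8p)\rfloor$ and take $L$ copies of the chain, shifted horizontally by multiples of $3p$. The shifts preserve the standard rows and keep the oscillators disjoint. Within a chain, the differences "column minus row" of the stage vertices lie in an interval of length $9$. Since $3p>2r+9$, stages of different chains are not adjacent.

For large $\ell$, all chains and their neighborhoods fit into the left half of the grid, and all stage vertices are inner. Complete rows $1$ and $r+1$ arbitrarily. The right half may be colored in any way that uses all $k$ colors. The chains do not interact, so we consider just one of them.

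*Sweeps are always available.* The only stage vertices in the first $2r+1$ rows are the $a$-vertices of stage 1. Compared with state $0$, at most one of them has changed from $-$ to $+$ and at most one from $+$ to $-$. Thus Lemma 2.2 applies with $|e|\le2$.

*Steps of stage 1.* Suppose that a step is to give $a_j$ the color $B$. With at most one sweep, give all $v_x$ the color $B$. Let $Z$ be the contribution of row $r+1$ to $S(a_j)$. At most two of the $p$ vertices counted in $Z$ are fixed, so $BZ\ge p-4$.

All other rows meeting $N[a_j]$ or $N[b_j]$ are standard when all stages are in state $0$. The state of stage 1 affects neither sum, and the load of stage 2 enters exactly one of them. Hence
$$S(a_j)-S(b_j)=Z-1\pm\mathrm{load}_2.$$
It follows that $B(S(a_j)-S(b_j))\ge p-7>0$. By Lemma 2.1(c), the step is profitable.

*Steps of stage $i\ge2$.* When all stages are in state $0$, we have $S(a_j)=S(b_j)=p$. By properties 1–3, in general
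$$S(a_j)-S(b_j)=\mathrm{push}_{i-1}\pm\mathrm{load}_{i+1},\tag{5}$$
where $\mathrm{load}_{L+1}=0$. To give $a_j$ the color $B$, first bring stage $i-1$ into state $2B$. This takes at most four steps of that stage, carried out recursively. Its push is then $4B$ and every load is at most $2$, so the desired step is profitable.

By induction, any step of stage $i$ can be carried out, without touching later stages, by at most $T_i$ profitable local swaps, where $T_1=p+1$ and $T_i=4T_{i-1}+1$. We can thus reach any prescribed list of states by setting the stages in the order $L,L-1,\dots,1$. At most one more sweep restores the oscillator. For all chains together, this takes $O(L\cdot4^L)=2^{O(\sqrt n)}$ swaps.

*The two colorings.* In $\chi^\pm$, stage 1 of every chain is in state $0$, and all other stages are in state $\pm1$. We have just proved (ii).

To compare the potentials, start with all stages in state $0$ and move stages $2,\dots,L$ to state $\pm1$ in this order, regardless of profitability. Each step gives some $a_j$ the color $+$ while the next stage has load $0$. By (5) and Lemma 2.1(c), it changes $\Phi$ by the push of the previous stage. This is $0$ for stage 2 and $\pm2$ afterwards. Therefore $\Phi(\chi^+)-\Phi(\chi^-)=4L(L-2)$, and (i) follows from (1). ∎

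## 3 Dynamics of Unrestricted Swaps

Without locality, the two halves of a swap can take place in different gadgets. We first design gadgets in which single vertices change color, and then pair up these changes.

### 3.1 An Engine on the Boundary

A *box* is a rectangle formed by the first $4r+1$ rows of some consecutive columns and colored with $\pm1$. A *flip* reverses the color of one vertex. Its *value* is the utility at that vertex just before the flip.

A *loop* is a box together with a sequence of flips that restores its coloring. Each flipped vertex must have at least $r$ columns of the box on either side and at least $r$ rows of the box below it. Its neighborhood then lies inside the box.

Two flips are *compatible* if their values sum to less than $1$.

**Lemma 3.1.** *For every $r\ge1$, there is a loop whose flips can be split into compatible pairs and two spare flips, of values at most $\frac12-\frac1\Delta$ and at most $\frac12-\frac2\Delta$.*

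**Proof.** **Case 1: $r=1$.** Use the following first four rows and an arbitrary fifth row:
$$\begin{array}{ccccccccc}
+&+&u_1&u_2&u_3&u_4&u_5&u_6&-\\
-&v_1&v_2&v_3&v_4&v_5&v_6&+&+\\
-&+&+&-&w&+&-&+&+\\
+&+&+&+&+&-&+&+&+
\end{array}$$
Initially all $u_i$ have color $+$, while $w$ and all $v_i$ have color $-$. Flip $u_1,v_1,u_2,v_2,\dots,u_6,v_6,w$, and then repeat this sequence. The numbers of friends just before the flips are as follows.

| | $u_1$ | $u_2,u_3,u_4$ | $u_5,u_6$ | $v_1,v_2$ | $v_3,v_4,v_5$ | $v_6$ | $w$ |
|---|---|---|---|---|---|---|---|
| First pass | 2 | 1 | 2 | 4 | 6 | 4 | 2 |
| Second pass | 1 | 1 | 1 | 6 | 6 | 6 | 3 |
| Degree | 5 | 5 | 5 | 8 | 8 | 8 | 8 |

Pair the nine flips of value $\frac15$ with the nine of value $\frac68$. Pair the three of value $\frac25$ with the three of value $\frac48$. The flips of $w$ remain, with values $\frac28$ and $\frac38$.

**Case 2: $r\ge2$.** Take an oscillator whose standard row $2r+1$ gives color $-$ to $w=(2r+1,2r+1)$. Fill the remaining rows of the box with negatives of standard rows. Start with all $u_x$ of color $+$ and all $v_x$ of color $-$. Flip $u_p,v_p,\dots,u_1,v_1,w$, and then repeat this sequence.

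In the notation of Lemma 2.2, the first pass has $(A,e)=(1,0)$ and the second has $(A,e)=(-1,2)$. Flipping $u_x$ lowers $AS(v_x)$ by $2$. By (2) and (3), the flips of $u_x$ and $v_x$ have the values
$$\frac12+\frac{-r-1+A\varepsilon}{2d}\qquad\text{and}\qquad\frac12-\frac{-r-1+A(\varepsilon+r+e)}{2\Delta}.$$
By (4) with $c=-r-1$, they are compatible if $A\eta(e)<(r+1)p$. In the first pass, $A\eta(e)\le1$. In the second pass, $A\eta(e)$ equals $2p+3<3p$ for even $r$, and $3p+3<4p$ for odd $r\ge3$. So we may pair these two flips.

When $w$ flips, it has color $-A$. Its neighbors $v_1,\dots,v_p$ have color $A$, and its other neighbors have color sum $1$. Hence it has $(\Delta-p-A)/2$ friends. The spare values are $\frac12-\frac{r+1}{\Delta}$ and $\frac12-\frac r\Delta$. ∎

Call a swap of two agents of different colors *harmless* if both have positive utility afterwards. Such a swap may be very unprofitable. The next lemma shows that its effect can nevertheless be produced by profitable swaps.

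**Lemma 3.2.** *For any two colors $a$ and $b$, there is a constant-size collection of boxes in these colors, called an engine, with the following property. If the grid contains the engine, then any harmless swap between colors $a$ and $b$ outside it can be simulated by $O(1)$ profitable swaps. All other vertices end with their original colors.*

**Proof.** Identify $a$ and $b$ with $+$ and $-$, and put $q=\Delta/2$.

*Further loops.* For $j=0,\dots,q-1$, we define a loop $Q_j$ on a square box with center $z$. Let $z'=z-(r,r)$ and $z''=z+(r,r)$. These three vertices are inner, and $N[z']\cap N[z'']=\{z\}$.

Color the other $\Delta-2$ neighbors of $z$ so that exactly $j$ of them are $+$. This colors only $(r+1)^2-2\le q-1$ neighbors of each of $z'$ and $z''$. We can therefore complete the coloring so that, apart from $z$, each of these two has $q$ neighbors of color $+$ and $q-1$ of color $-$.

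Start with $z,z',z''$ of color $+$, and flip $z',z'',z,z',z'',z$. The numbers of friends before these flips are
$$q+1,\quad q+1,\quad j,\quad q,\quad q,\quad \Delta-2-j.$$

*Pairing the flips.* Take the loops $Q_0,\dots,Q_{q-1}$ together with $\Delta$ copies of the loop from Lemma 3.1, and keep the pairs given by that lemma.

The vertices $z'$ and $z''$ account for $\Delta$ flips with $q+1$ friends and $\Delta$ flips with $q$ friends. Pair these with the spare flips having at most $q-2$ and at most $q-1$ friends, respectively. For $j\le q-2$, pair the second flip of $z$ in $Q_j$ with the first flip of $z$ in $Q_{j+1}$. In each new pair the values sum to at most $(\Delta-1)/\Delta$.

Two flips remain. The second flip of $z$ in $Q_{q-1}$ has value below $\frac12$ and is compatible with itself. The first flip of $z$ in $Q_0$ has value $0$, and we call it the *output*.

*The engine.* For every flip $f$ of each of these $q+\Delta$ loops, the engine contains two boxes. One shows the loop just before $f$, and the other shows the negative of that coloring.

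In a *round*, every box performs the next flip of its loop. Afterwards, every flip $f$ is again due in exactly two boxes, at vertices of opposite colors.

If $f$ and $f'$ are paired, their four vertices form two pairs of opposite colors, each with one vertex for $f$ and one for $f'$. By Lemma 2.1(a), two profitable swaps perform these four flips. The two copies of the self-compatible flip are performed by one profitable swap. Flips in different boxes do not affect each other's values.

This leaves the two outputs: an agent of color $a$ surrounded by color $b$, and an agent of color $b$ surrounded by color $a$. In an *idle* round, they swap with each other.

*The simulation.* Let $x$ and $y$ be vertices outside the engine, of colors $a$ and $b$, whose swap is harmless. Then $x$ has a neighbor of color $b$ other than $y$, and $y$ has a neighbor of color $a$ other than $x$. The engine flips neither of these neighbors.

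Run one round in which the output of color $b$ swaps with $x$ and the output of color $a$ swaps with $y$. In each of these swaps, the output agent improves from $0$ to a positive utility, and her partner improves from less than $1$ to $1$.

Finally, add idle rounds until the number of rounds is a multiple of all loop lengths. This restores the engine. ∎

### 3.2 A Cycle Through Almost All Colorings

We define a rectangular pattern $P$ with $4r+1$ rows and constant width $W$. It contains the following disjoint parts and is otherwise arbitrary.

- An engine for each pair of colors.
- A *depot*, which has a vertex $m_a$ of color $a$ for each $a\in[k]$ and a vertex $s_{ab}$ of color $b$ for all $a\ne b$. Each of these is the center of its own $3\times3$ block. The rim around $m_a$ contains the colors $1$ and $a$. The rim around $s_{ab}$ contains the colors $1$, $a$ and $b$.
- A vertex $x_0$ in the last row and a neighbor $y_0$ of it, both of color $1$.

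A *slot* is a rectangle of the size of $P$ at the top of the grid, with at least three columns on either side and three rows below. A coloring *contains* $P$ if it shows $P$ in some slot.

**Lemma 3.3.** *If two colorings of $G_r(\ell)$ have the same type vector and show $P$ in the same slot, then each is reachable from the other by $O(n^2)$ profitable swaps.*

**Proof.** By Lemma 3.2, it suffices to use $O(n^2)$ harmless swaps outside the engines.

Say that the depot is in *state $a$* if it is colored as in $P$, except that $m_a$ has color $1$. Initially it is in state $1$. Suppose that it is in state $a$. Let $x$ be either $x_0$ or a vertex outside the slot, and suppose that $x$ has color $a$ and a neighbor of color $b\ne a$. Perform the swaps
$$(x,s_{ab}),\qquad(s_{ab},m_a),\qquad(s_{ab},m_b),$$
skipping any swap of equal colors. These swaps are harmless. Their net effect is to give $x$ the color $b$ and to put the depot into state $b$.

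We use this to play a sliding puzzle. One vertex is the *blank*, initially $x_0$, and the state of the depot always equals its color. To slide the blank to a neighbor $y$, give the blank the color of $y$ and declare $y$ the new blank. When the blank has returned to $x_0$, we give it the color of $y_0$, which restores $P$.

Let $x$ and $y$ be horizontally or vertically consecutive vertices outside the slot. We claim that there is a path of length $O(\ell)$ from $x_0$ to a common neighbor $z$ of $x$ and $y$ that avoids $x$, $y$ and the rest of the slot.

To see this, take a sequence of $O(\ell)$ blocks of size $3\times3$ outside the slot, in which consecutive blocks share six vertices. Choose it to start directly below $x_0$ and to end with a block containing $x$, $y$ and a common neighbor $z$. Each block contains a spanning wheel and is thus 3-connected. Hence so is their union, together with $x_0$. Deleting $x$ and $y$ leaves the required path.

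Slide the blank along this path, then around the triangle $z,x,y,z$, and then back along the path. This exchanges the colors of $x$ and $y$ and, once $P$ is restored, changes nothing else.

Any rearrangement outside the slot is a product of at most $n$ transpositions. Each is a product of $O(\ell)$ such exchanges, and each exchange takes $O(\ell)$ harmless swaps. ∎

**Theorem 3.4.** *For all $r\ge1$ and $k\ge2$, there is a constant $C$ such that the following holds for every $k$-SSG on $G_r(\ell)$ with $\ell\ge C$ and all $t_a\ge C$. Let $\mathcal P$ be the set of its colorings that contain $P$.*

*(i) Every coloring in $\mathcal P$ is reachable from every other one by $O(n^2)$ profitable swaps. In particular, one IRC visits all of $\mathcal P$.*

*(ii) Every coloring of the game differs from a member of $\mathcal P$ on at most $C$ vertices.*

*(iii) If all $t_a\ge\gamma n$ for a fixed $\gamma>0$, then $\mathcal P$ contains all but an $e^{-\Omega(\sqrt n)}$ fraction of the colorings of the game.*

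**Proof.** Let $|P|$ be the number of vertices of $P$. Choose $C\ge2|P|$ so large that the grid has five disjoint slots.

(i) Suppose that the two colorings show $P$ in the slots $X$ and $X'$. Each of these meets at most two of the five disjoint slots, so some slot $Y$ is disjoint from both. Since every type has at least $2|P|$ agents, the game has a coloring that shows $P$ in $X$ and $Y$, and another that shows $P$ in $Y$ and $X'$. Apply Lemma 3.3 three times.

(ii) Fix a slot. At least $|P|$ agents of each type are outside it. So at most $|P|$ exchanges with outside agents create $P$ in the slot.

(iii) Reveal a uniformly random coloring vertex by vertex on $\lfloor(\ell-6)/W\rfloor$ disjoint slots. For large $n$, at most $\gamma n/2$ vertices are revealed. Whatever has been seen before, each of them therefore has the color required by $P$ with probability at least $\gamma/2$. The probability that no slot shows $P$ is at most
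$$\big(1-(\gamma/2)^{|P|}\big)^{\lfloor(\ell-6)/W\rfloor}=e^{-\Omega(\sqrt n)}.\qquad∎$$

Under the assumptions of (iii), any function of the coloring that never decreases under profitable swaps must be constant on almost all colorings. For Schelling's original board, we also obtain the following.

**Corollary 3.5.** *On the $\ell\times\ell$ 8-grid with two types of equal size, for large even $\ell$, there is an IRC of length $O(n^2)$ on which the average utility takes both the values $1-o(1)$ and $\frac14+o(1)$.*

**Proof.** Two monochromatic halves give average utility $1-o(1)$. Columns of alternating colors give every inner agent utility $\frac28$. Apply parts (ii) and (i) of Theorem 3.4 to these two colorings. ∎

Finally, we can compare local and unrestricted swaps on the same pair of colorings.

**Corollary 3.6.** *For fixed $r\ge4$ and $k\ge2$ and all large $\ell$, there are colorings $\chi^+$ and $\chi^-$ of $G_r(\ell)$ with $k$ types such that $O(n^2)$ profitable swaps lead from $\chi^+$ to $\chi^-$, whereas a shortest sequence of profitable local swaps doing so has length $2^{\Theta(\sqrt n)}$.*

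**Proof.** In the construction for Theorem 2.5, let the right half of the grid contain $P$ and at least $C$ agents of each type. Then Theorem 3.4(i) applies. ∎

## 4 Conclusion and Open Problems

Among large square grids with Moore neighborhoods, the 8-grid with two types is the only case in which locality guarantees convergence. In all cases it keeps the loss of welfare within $O(\sqrt n\log T)$ after $T$ swaps, and for $r\ge4$ the resulting exponential bound on the time for a linear loss is attained. Without locality, a constant-size part of the boundary can rearrange the whole grid in polynomial time.

We do not know whether local swaps can lose a linear amount of welfare for $r\le3$, or whether a single cycle of local swaps can visit almost all colorings for large $r$. It would also be interesting to know whether an equilibrium is reachable from every coloring of these grids, and how much of the boundary's influence remains when swaps are chosen at random.
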